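# The Optimal Speed-up of Parallel Game-Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-tree search computes the minimax value of a tree whose leaves are expensive to evaluate. We study the setting in which $p$ workers evaluate leaves in parallel, and ask what speed-up over sequential alpha-beta search can be guaranteed on every tree. For uniform trees of depth $n$ and fixed branching factor, we show that the best guarantee of a deterministic algorithm is, up to constant factors,
$$p^{\,1-\Theta(1/\ln(3+n/\ln p))}.$$
In particular, linear speed-up is possible if and only if $p$ is polynomial in the depth. The lower bound holds for every deterministic algorithm, already with Boolean leaves. It shows that the polynomial range obtained by Karp, Zhang and Harting for AND/OR trees cannot be enlarged. The upper bound extends their theorem to MIN/MAX trees with arbitrary move ordering, whose leaf values may have exponentially many bits.

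## 1 Introduction

This paper studies how to compute the value of a two-player game tree when the dominant cost is the evaluation of leaves. Alpha-beta search [10] visits the leaves from left to right and skips those that cannot affect the answer. On a tree of depth $n$ and branching factor $d$, the number $S$ of leaves that it evaluates ranges from about $d^{n/2}$ to $d^n$, depending on how well the moves are ordered.

In learning-based planning, a leaf is scored by a value network or by rollouts, and such evaluations are best done in large batches [4, 7, 14]. Pruning works against batching, because the need for a leaf depends on values that are still being computed. A batch must therefore contain speculative leaves, and some of them will be wasted.

With $p$ workers, one would like to finish in $O(S/p)$ rounds on *every* tree, so that the benefit of a good move ordering is kept. Karp and Zhang [8, 9] introduced this requirement. With an analysis due to Harting, they met it on Boolean trees whenever $p$ is polynomial in $n$. Two questions arise from their work, and to our knowledge both have remained open:

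1. Can some algorithm keep a linear speed-up with more than polynomially many workers? Every tree requires exponentially many evaluations, so there is no shortage of work.
2. Can polynomially many workers achieve linear speed-up on general MIN/MAX trees?

We answer the first question negatively for deterministic algorithms. We answer the second positively for leaf values of up to $d^{n/5}$ bits. Both answers come from bounds that cover every $p\ge2$. Put
$$\ell=\ln\left(3+\frac{n}{\ln p}\right).$$
We show that $O(p^{32/\ell}\,S/p)$ rounds suffice on every tree. We also show that every deterministic algorithm needs $c_d\,p^{c_d/\ell}\,S/p$ rounds on some tree, where $c_d>0$ depends only on $d$.

Section 2 discusses earlier results and Section 3 fixes the model. Section 4 describes the algorithm. Section 5 develops the two bounds, and Section 6 lists what remains open.

## 2 Related Work

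Knuth and Moore [10] and Baudet [2] analyzed sequential alpha-beta search, and Saks and Wigderson [13] studied randomized sequential search. Among parallel methods, the tree-splitting algorithm of Finkel and Fishburn [6] has a speed-up of order $\sqrt p$ on best-ordered trees. Althöfer [1] obtained a linear speed-up in an average-case model.

The closest work is that of Karp and Zhang. Their conference paper [8] states a linear speed-up on every uniform tree, including MIN/MAX trees, with about $n$ processors. The journal version [9] proves linear speed-up on AND/OR trees with polynomially many processors, and analyzes parallel alpha-beta on best-ordered trees.

On the negative side, Broder, Karlin, Raghavan and Upfal [3] showed that the attainable speed-up has inherent limits. We know their result through its abstract and later accounts. According to these, it concerns running times polylogarithmic in the number of leaves, and hence exponentially many processors. Our lower bound takes effect as soon as $p$ is superpolynomial in $n$.

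We use several known ideas. Selecting leaves by their pruning number is due to Karp and Zhang, and Lemma 4 adapts their method of counting slow steps by codes. Bisection with threshold searches that share a memory goes back to Coplan [5] and Plaat et al. [12]. The neutral answers in Section 5.2 are the folklore adversary for AND/OR trees. The new ingredients are the accounting scheme behind the lower bound, and an upper-bound analysis that loses no factor for the number of threshold searches.

## 3 Problem and Assumptions

An algorithm knows the shape of the tree but not the leaf values. In each *round* it evaluates at most $p$ leaves, chosen using the answers from earlier rounds. It must output the value of the root. As in the leaf-evaluation model of [8, 9], other computation is free.

Let $T$ be the number of rounds, and let $S$ be the number of leaves that alpha-beta evaluates on the same tree. The *speed-up* is $S/T$ and the *overhead* is $pT/S$. Linear speed-up means bounded overhead.

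### 3.1 The Game Tree

The root is a MAX node, and MAX and MIN levels alternate. Children are ordered from left to right. We write $\mathrm{val}(g)$ for the minimax value of a node $g$.

For a leaf $x$, consider the left siblings of $x$ and of its ancestors. Let $\alpha(x)$ be the largest value among those whose parent is a MAX node, and $\beta(x)$ the smallest value among those whose parent is a MIN node. An empty maximum is $-\infty$ and an empty minimum is $+\infty$. The only result we import is the following.

**Fact 1** ([2]; see also [11]). *Alpha-beta search, with deep cutoffs and initial window $(-\infty,\infty)$, evaluates $x$ if and only if $\alpha(x)<\beta(x)$.*

A *threshold* is a number $\theta\in\mathbb Z+\frac12$. A child $g$ of a MAX node *cuts* at $\theta$ if $\mathrm{val}(g)>\theta$. A child $g$ of a MIN node cuts if $\mathrm{val}(g)<\theta$. A node is *reached* at $\theta$ if no left sibling of it or of its ancestors cuts.

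Let $K_\theta$ be the set of reached leaves. These are the leaves read by the left-to-right search that compares the root value with $\theta$. For integer leaf values, Fact 1 says that alpha-beta evaluates exactly
$$K=\bigcup_\theta K_\theta,\qquad\text{so that}\quad S=|K|. \tag{1}$$

### 3.2 Assumptions

**Assumption 1 (Uniform tree).** Every internal node has $d\ge2$ children, and every leaf has depth $n$.

**Assumption 2 (Finite precision).** The leaf values lie in $\{0,\dots,2^b-1\}$, where $1\le b\le d^{n/5}$.

If $\theta$ exceeds all leaf values, the search for $\theta$ enters every child of a MAX node and the first child of a MIN node. Hence
$$S\ge d^{\lceil n/2\rceil}\ge d^{n/2}. \tag{2}$$

Real values in $[0,1]$ can be rounded to $b$ bits. Rounding is monotone, so it commutes with the minimax operations, and by Fact 1 it does not increase $S$. Our upper bound then gives the root value to within $2^{-b}$.

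## 4 Algorithm

The algorithm determines the bits of the root value one at a time. Each bit takes one *pass* at a fixed threshold $\theta$. Leaf values are remembered from pass to pass.

During a pass, a leaf is *decided* if it has been evaluated, in this pass or earlier. An internal node is decided if it has a decided child that cuts, or if all its children are decided. The algorithm knows on which side of $\theta$ the value of each decided node lies. A node is *live* if neither it nor any of its ancestors is decided.

**Definition 1** ([8]). The *pruning number* of a live leaf is the total number of live left siblings of the leaf and of its ancestors.

Leaves with a small pruning number are the least speculative ones. To choose how far to speculate, put
$$k=\lceil n/32\rceil,\qquad G_w=\sum_{i=0}^{w}\binom ki .$$

> **Algorithm 1.** Parallel search for MIN/MAX trees.
>
> **Input:** the number of bits $b$, and the number of workers $p$, with $2\le p\le2^{n/32}$.
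>
> **Initialization:** let $w$ be the least integer with $G_w\ge p$, and set $y\leftarrow0$.
>
> **For** $i=b-1,\dots,0$:
> 1. Set $\theta\leftarrow y+2^i-\frac12$.
> 2. While the root is undecided at $\theta$, perform a *step*: list all live leaves with pruning number at most $w$, and evaluate the whole list, $p$ leaves per round.
> 3. If the root value exceeds $\theta$, set $y\leftarrow y+2^i$.
>
> **Output:** $y$.

Every step evaluates a new leaf, so every pass ends, and the output is the root value. The algorithm also finds an optimal move. In the last pass that increases $y$, some child of the root is decided and cuts, and this child is optimal. If $y$ never increases, all moves are optimal.

## 5 Analysis

We first bound the number of rounds of Algorithm 1 and then turn to arbitrary deterministic algorithms. The proofs are in the appendix.

### 5.1 Upper Bound of the Number of Rounds

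We start with the size of a step.

**Lemma 1.** *A step evaluates at most $\binom{n+w}{w}$ leaves.*

To count the useful leaves among them, we use a tree that the algorithm cannot see.

**Definition 2.** The *needed tree* $Q$ of a step consists of the nodes that are both live and reached at $\theta$ when the step begins. A node of $Q$ is a *fork* if it has at least two children in $Q$. The step is *thin* if it evaluates a leaf of $Q$ with fewer than $k$ forks among its ancestors.

**Lemma 2.** *The set $Q$ contains the root and is closed under taking parents. Within a pass it can only shrink. For every internal node of the game tree that lies in $Q$, its children in $Q$ form a nonempty initial segment of its live children.*

Thus leaves outside $Q$ never raise the pruning number of a leaf in $Q$. It follows that a step makes substantial progress unless it is thin.

**Lemma 3.** *A step that is not thin evaluates at least $G_w$ leaves of $K$ that were not evaluated before.*

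This progress is measured in the same set $K$ in all passes. The number of passes therefore multiplies only the number of thin steps, and these are rare.

**Lemma 4.** *A pass has at most $d^{n/4}$ thin steps, whichever leaves were evaluated before it.*

Combining these lemmas gives the upper bound.

**Theorem 1.** *Under Assumptions 1 and 2, for every $p\ge2$ there is a deterministic algorithm that satisfies, on every tree,*
$$T\le540\,p^{32/\ell}\,\frac Sp .$$
*For $p\le2^{n/32}$, Algorithm 1 has this property.*

### 5.2 Lower Bound of the Number of Rounds

We construct an adversary that answers with values in $\{0,1\}$. It cannot simply punish every speculation with a cutoff. A tree with too many early cutoffs is nearly best-ordered, and such a tree is easy to search in parallel. Instead, our adversary keeps an account in every subtree. It tolerates speculation up to a limit, and then arranges for that work to be wasted.

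Assume for now that $n=6J$. We use the following constants, which depend only on $d$:
$$D=d^6,\qquad \Gamma=d^3+1,\qquad u=D+1,\qquad v=(\Gamma+1)u,$$
$$z=\Gamma v+u,\qquad \kappa=u+1,\qquad \varepsilon=\frac1{D(z+\kappa)} .$$

**Blocks.** A *$j$-block* is the subtree below a node of height $6j$. The $0$-blocks are the leaves. For $j\ge1$, a $j$-block consists of six top levels, starting with a MAX node, and of $D$ *sub-blocks*, which are $(j-1)$-blocks.

The *cost* of a fully assigned block is the size of $K_{1/2}$ for that block, viewed as a tree by itself. It equals the sum of the costs of its reached sub-blocks.

The adversary fixes leaf values gradually, sometimes before they are queried. A block is *closed* if all its leaves are fixed, and *open* otherwise. For $a\in\{0,1\}$, let $c_a(B)$ be the least cost of a completion of the block $B$ that has value $a$. To *close $B$ with value $a$* means to fix such a cheapest completion.

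**Accounts.** An open sub-block is *speculative* if it is not the leftmost open sub-block of its parent block. For an open leaf $x$ in a block $B$, let $r_B(x)$ be the number of speculative blocks $C$ with $x\in C\subsetneq B$.

Each block has an account $X(B)$, initially $0$. When an open leaf $x$ is queried, we first add
$$\kappa(1-\varepsilon)^{r_B(x)}$$
to $X(B)$ for every block $B$ containing $x$. Let $Z(C)$ be the part of $X(C)$ that was added while $C$ was speculative. Then
$$X(B)=\sum_C X(C)-\varepsilon\sum_C Z(C), \tag{3}$$
where $C$ ranges over the sub-blocks of $B$. The *surplus* of $B$ for the value $a$ is
$$\sigma_a(B)=X(B)-c_a(B).$$

**Answers.** A query to a closed leaf receives the fixed value and changes nothing. After a query to an open leaf $x$, the adversary updates the accounts and examines the blocks containing $x$ from the bottom up. Each of them reports *ripe*, reports *lopsided towards* a value, or stays silent. The leaf $x$ always reports ripe.

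For $j\ge1$, let $B$ be the $j$-block containing $x$, and let $C$ be its sub-block containing $x$.

* **Rule 1: $C$ reports ripe.** Let $g$ be the lowest ancestor of $C$ that lies above another open sub-block of $B$. Close $C$ with the *neutral* value, which is $0$ if $g$ is a MAX node and $1$ if it is a MIN node. If $B$ now has $\Gamma+1$ closed sub-blocks, it reports ripe. Otherwise it stays silent.
* **Rule 2: $C$ reports lopsided towards $a$.** Close $C$ with value $a$. Then $B$ reports ripe.
* **Rule 3: $C$ stays silent.** If $Z(C)<z\Gamma^{j-1}$, then $B$ stays silent. Otherwise, let $g$ be the lowest common ancestor of $C$ and the leftmost open sub-block of $B$. Then $B$ reports lopsided towards $1$ if $g$ is a MAX node, and towards $0$ if it is a MIN node.

If the whole tree reports ripe, it is closed with value $0$. If it reports lopsided towards $a$, it is closed with value $a$. Finally, the algorithm receives the value fixed for $x$. Note that every block that reports is closed during the same query.

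**Lemma 5.** *The rules are well defined, and every open block can be completed to either value. For every sub-block $C$ of a $j$-block, $Z(C)\le(z+\kappa)\Gamma^{j-1}$.*

The next lemma is the core of the argument. A ripe block has a surplus whichever value it receives. A lopsided block has a much larger surplus for one particular value.

**Lemma 6.** *Initially, and after each of its examinations, a $j$-block $B$ satisfies the following.*

1. *$\sigma_a(B)\ge-\Gamma^j$ for both values of $a$.*
2. *If $B$ reports ripe, then $\sigma_a(B)\ge u\Gamma^j$ for both values of $a$.*
3. *If $B$ reports lopsided towards $a$, then $\sigma_a(B)\ge v\Gamma^j$.*

So the account of the whole tree eventually exceeds its sequential cost. However, few leaves have a small value of $r_B$, so a large batch pays into this account at a discount.

**Lemma 7.** *Let $\gamma=\varepsilon/(2+2\ln D)$. A round of at most $p$ queries, answered from right to left, adds at most $\kappa\,p^{1-\gamma/\ell}$ to the account of the whole tree.*

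**Theorem 2.** *For every $d\ge2$ there is $c_d>0$ with the following property. Let $n\ge6$ and $p\ge2$. For every deterministic algorithm that is correct on all uniform trees with leaf values in $\{0,1\}$, there is such a tree on which*
$$T\ge c_d\,p^{c_d/\ell}\,\frac Sp .$$

Together, the two theorems locate the end of linear speed-up.

**Corollary 1.** *Fix $d$, let $p=p(n)\ge2$, and consider deterministic algorithms under Assumptions 1 and 2.*

1. *A speed-up of $\Omega(p)$ on every tree is attainable if and only if $p=n^{O(1)}$.*
2. *If $p\to\infty$, a speed-up of $p^{1-o(1)}$ on every tree is attainable if and only if $p=2^{o(n)}$.*

## 6 Conclusion and Future Work

We have determined the worst-case overhead of deterministic parallel game-tree search, up to constant factors and the constant in its exponent. Polynomially many workers can be used at constant efficiency under any move ordering. No deterministic method can do the same with more workers.

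The results are asymptotic, and we have not optimized the constants. In particular, $c_d$ is polynomially small in $d$, and the correct dependence on the branching factor is open.

Two other questions remain. Our adversary is adaptive, so Theorem 2 does not cover randomized algorithms. Also, Theorem 1 does not give the exact value of a tree whose leaves have unlimited precision. We do not know whether Assumption 2 can be removed.

## Appendix A. Upper Bound of the Number of Rounds

### A.1 Proof of Lemma 1

For a live leaf, let $a_i$ be the number of live left siblings of the node at depth $i$ on its path. The vector $(a_1,\dots,a_n)$ determines the leaf, and its sum is the pruning number. There are $\binom{n+w}{w}$ vectors of $n$ nonnegative integers with sum at most $w$. ∎

### A.2 Proof of Lemma 2

The root is always reached, and it is live when a step begins. The parent of a live node is live, and the parent of a reached node is reached. Within a pass the reached nodes do not change, and decided nodes stay decided. So $Q$ can only shrink.

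Let $g\in Q$ be internal. Since $g$ is undecided, it has a live child, and none of its decided children cuts. Hence its first live child is reached. Moreover, every left sibling of a reached node is reached. This proves the last claim. ∎

### A.3 Proof of Lemma 3

For each $I\subseteq\{1,\dots,k\}$ with $|I|\le w$, walk down $Q$ from the root. At the $i$-th fork encountered, take the second child in $Q$ if $i\in I$. In all other cases take the first child in $Q$.

By Lemma 2, the walk ends at a leaf $x_I$ of the game tree, and the pruning number of $x_I$ is at most $|I|$. So the step evaluates $x_I$. Since the step is not thin, the walk passes at least $k$ forks.

Two walks with $I\ne I'$ therefore separate at the fork numbered $\min(I\triangle I')$, and the $G_w$ leaves $x_I$ are distinct. They are live, so they have not been evaluated before. They are reached, so they belong to $K$ by (1). ∎

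### A.4 Proof of Lemma 4

For each thin step of the pass, choose a leaf $x\in Q$ that the step evaluates and that has fewer than $k$ forks above it. For each of these forks, record its depth and the index in $\{1,\dots,d\}$ of its child towards $x$. Call this set of pairs the *code* of the step.

Different thin steps have different codes. Indeed, let $x$ be chosen in one step and $x'$ in a later one. Then $x\ne x'$, because $x$ is no longer live in the later step. By Lemma 2, both leaves lie in the needed tree of the earlier step, so their lowest common ancestor is a fork of that tree. The earlier code contains the depth of this ancestor paired with the direction of $x$. The later code cannot contain that pair, because $x'$ takes another direction at that depth.

A code has at most $k-1<n/32$ pairs. The number of codes is therefore at most
$$\sum_{i\le n/32}\binom ni d^i\le(32d)^{n/32}\sum_{i=0}^n\binom ni32^{-i}\le(32ed)^{n/32}\le d^{n/4}.$$
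The last inequality uses $32e<2^7\le d^7$. ∎

### A.5 Proof of Theorem 1

If $p>2^{n/32}$, then $\ell<4$, and sequential alpha-beta already satisfies the bound. So assume $p\le2^{n/32}$. Since $G_0=1<p\le2^k=G_k$, we have $1\le w\le k$.

By Lemmas 3 and 4, the number of steps is at most $S/G_w+b\,d^{n/4}$. Assumption 2 and (2) give
$$b\,d^{n/4}G_w\le d^{n/5}\,d^{n/4}\cdot2\,d^{n/32}\le2d^{n/2}\le2S .$$
So there are at most $3S/G_w$ steps.

Since $\binom{n+w}{w}\ge G_w\ge p$, Lemma 1 shows that a step takes at most $2\binom{n+w}{w}/p$ rounds. Also $n+w\le33k$, so
$$\frac{\binom{n+w}{w}}{G_w}\le\frac{(e(n+w)/w)^w}{(k/w)^w}\le(33e)^w\le90^w .$$
Therefore $T\le6\cdot90^w\,S/p$.

It remains to bound $r=w-1$. Suppose $r\ge1$. By the minimality of $w$, both $2^r$ and $(k/r)^r$ are at most $G_r<p$. In particular, $r\ln2<\ln p$, and hence
$$3+\frac n{\ln p}\le\frac{3k}{r}+\frac{32k}{r\ln2}\le\frac{64k}{r}.$$
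It follows that
$$r\ell\le r\ln(k/r)+6r\ln2\le7\ln p .$$
The bound $r\ell\le7\ln p$ also holds when $r=0$. Since $7\ln90<32$, we get $90^w\le90\,p^{32/\ell}$, which proves the theorem. ∎

## Appendix B. Lower Bound of the Number of Rounds

### B.1 Proof of Lemma 5

We use induction on $j$. An open leaf can be given either value.

Let $B$ be an open $j$-block with $j\ge1$. Consider the nodes in its top six levels, together with the roots of its sub-blocks. Call such a node *free* if, for both $a\in\{0,1\}$, it has value $a$ when all open sub-blocks have value $a$. By induction, open sub-blocks can be completed to either value. So $B$ can be completed to either value as long as its root is free.

Until $B$ reports, it has at most $\Gamma$ closed sub-blocks, all closed by Rule 1. We claim that the following holds as long as only Rule 1 has closed sub-blocks of $B$:

$(*)$ Every one of these nodes whose subtree contains an open sub-block is free.

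Initially $(*)$ is clear.

*Rule 1.* The node $g$ exists because $\Gamma+1<D$. Suppose that $g$ is a MAX node; the other case is symmetric. Then $C$ receives the value $0$. If all remaining open sub-blocks have value $0$, then $g$ has value $0$, as it did before. By the choice of $g$, one of its children that does not contain $C$ contains an open sub-block, and that child is free. So if all open sub-blocks have value $1$, then $g$ has value $1$.

Thus $g$ stays free, and the values of its ancestors under these two assignments do not change. The nodes strictly below $g$ on the path to $C$ no longer contain an open sub-block. All other nodes are unaffected. So $(*)$ is preserved, and the root of $B$ is free.

*Rule 2.* Each grandchild of the root of $B$ lies above $d^4>\Gamma$ sub-blocks. By $(*)$, all grandchildren are free before $C$ is closed, and closing $C$ affects only one of them. Afterwards, every child of the root is a MIN node with at least one free child. So the root has value $0$ when all open sub-blocks have value $0$. Some child of the root is unaffected, so the root has value $1$ when all open sub-blocks have value $1$. The root is therefore still free when $B$ reports.

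*Rule 3 and the bound on $Z(C)$.* Consider the first query after which $Z(C)\ge z\Gamma^{j-1}$. This query increased $Z(C)$, so $C$ is speculative. If $C$ reports, it is closed. If $C$ stays silent, then it differs from the leftmost open sub-block, so Rule 3 is well defined. In that case $B$ reports and is closed. In both cases $Z(C)$ never changes again. A query adds at most $\kappa$ to it, so
$$Z(C)\le z\Gamma^{j-1}+\kappa\le(z+\kappa)\Gamma^{j-1}. \qquad∎$$

### B.2 Proof of Lemma 6

We use induction on $j$. A leaf has $c_0=c_1=1$. Its surplus is $-1$ initially, and $\kappa-1=u$ when it reports ripe.

Let $j\ge1$ and write $F=\Gamma^{j-1}$. By (3), Lemma 5 and the choice of $\varepsilon$,
$$X(B)\ge\sum_C X(C)-F .$$

Fix $a$, and give every open sub-block its cheapest completion with value $a$. The proof of Lemma 5 shows that the root of $B$ is free, so $B$ then has value $a$. The cost of this completion is the sum of the costs of the sub-blocks reached in $B$. Hence
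$$\sigma_a(B)\ \ge\sum_{C\text{ closed}}\bigl(X(C)-\mathrm{cost}(C)\bigr)+\sum_{\substack{C\text{ open,}\\ \text{reached}}}\sigma_a(C)+\sum_{\substack{C\text{ open,}\\ \text{not reached}}}X(C)\ -F. \tag{4}$$

The account of a closed block never changes. By the induction hypothesis:

* each term of the first sum is at least $uF$, and at least $vF$ if that sub-block was closed by Rule 2;
* each term of the second sum is at least $-F$.

The terms of the third sum are nonnegative. The second sum and the final term $-F$ together contribute at least $-(D+1)F=-uF$.

*Part 1.* If some sub-block is closed, (4) gives $\sigma_a(B)\ge uF-uF=0$. Otherwise all sub-blocks have value $a$. The search then enters all children at three of the six levels, and only the first child at the other three. Exactly $d^3$ sub-blocks are reached, so
$$\sigma_a(B)\ge-(d^3+1)F=-\Gamma^j .$$

*Part 2.* If $B$ reports ripe by Rule 1, it has $\Gamma+1$ closed sub-blocks. If it reports ripe by Rule 2, one term of the first sum is at least $vF=(\Gamma+1)uF$. In both cases,
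$$\sigma_a(B)\ge(\Gamma+1)uF-uF=u\Gamma^j .$$

*Part 3.* Let $C$, $g$ and $a$ be as in Rule 3. Let $h$ be the child of $g$ that contains the leftmost open sub-block. It lies to the left of the child that contains $C$.

Rule 2 has not been applied to $B$, so $(*)$ holds and $h$ is free. Thus $h$ has value $a$ in our completion. By the choice of $a$, the node $h$ cuts, and so $C$ is not reached. The third sum in (4) therefore contains $X(C)\ge Z(C)\ge zF$. This gives
$$\sigma_a(B)\ge zF-uF=v\Gamma^j . \qquad∎$$

### B.3 Proof of Lemma 7

For an open leaf $x$, let $r(x)$ be the value of $r_B(x)$ at the start of the round, where $B$ is the whole tree.

Suppose that $x$ is still open when its turn comes. The earlier queries of the round were to its right. A query closes only blocks that contain the queried leaf, together with everything inside them. If such a block also contained a leaf to the left of $x$, it would contain $x$. So nothing to the left of $x$ has been closed during the round, and the query adds exactly $\kappa(1-\varepsilon)^{r(x)}$. If $x$ has been closed in the meantime, it adds nothing.

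Every open $j$-block with $j\ge1$ has one non-speculative open sub-block and at most $D-1$ speculative ones. By induction on the height, for $0<y\le1$,
$$\sum_{x\text{ open}}y^{r(x)}\le(1+(D-1)y)^J\le e^{JDy}.$$

Take $s=(\ell+\ln D)/\varepsilon>1$ and $y=(1-\varepsilon)^s\le e^{-\ell}/D$. Since $J\le n/6$ and $e^{\ell}\ge n/\ln p$, we have $JDy\le\frac12\ln p$. Hölder's inequality over the at most $p$ open leaves queried in the round gives
$$\sum_{x}(1-\varepsilon)^{r(x)}\le p^{1-1/s}\Bigl(\sum_{x\text{ open}}y^{r(x)}\Bigr)^{1/s}\le p^{1-1/(2s)} .$$
Finally, $\ell>1$ implies $s\le\ell(1+\ln D)/\varepsilon$, and so $1/(2s)\ge\gamma/\ell$. ∎

### B.4 Proof of Theorem 2

Let $J=\lfloor n/6\rfloor$. The adversary gives the same value to all leaves below any one node of depth $6J$, and treats a query to such a leaf as a query to that node. It plays the strategy of Section 5.2 on the resulting tree of depth $6J$, answering each round from right to left. Lemma 7 still applies, because its proof uses only $J\le n/6$.

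While the tree is open, Lemma 5 shows that both root values are consistent with the answers. A correct algorithm therefore cannot stop before the tree is closed. At that point all leaf values are fixed. Since the algorithm is deterministic, its run on this fixed tree is the same as its run against the adversary.

Let $X$ be the final account of the tree of depth $6J$, and let $W$ be its cost. Lemma 6 gives
$$X\ge W+u\Gamma^J .$$

In the tree of depth $n$, we have $|K_{1/2}|\le d^5W$. All thresholds below $0$ give a single set $K_\theta$, and so do all thresholds above $1$. Each of these two sets has at most $d^{\lceil n/2\rceil}\le d^{3J+3}\le d^3\Gamma^J$ leaves. By (1) and Lemma 7,
$$S\le d^5W+2d^3\Gamma^J\le d^5X\le d^5\kappa\,T\,p^{1-\gamma/\ell}.$$
The theorem follows with $c_d=\min\{\gamma,\ 1/(d^5\kappa)\}$. ∎

### B.5 Proof of Corollary 1

By Theorems 1 and 2, the optimal worst-case overhead lies between $c_d\,p^{c_d/\ell}$ and $540\,p^{32/\ell}$. It is therefore bounded if and only if $(\ln p)/\ell$ is bounded.

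If $p=n^{O(1)}$, then $\ell\ge\frac12\ln n$ for large $n$, so this ratio is bounded. Conversely, $\ell\le\ln(3+2n)$, so a bounded ratio forces $\ln p=O(\ln n)$. This proves Part 1.

If $p\to\infty$, the same bounds show that the optimal overhead is $p^{o(1)}$ if and only if $\ell\to\infty$. This is equivalent to $\ln p=o(n)$, which proves Part 2. ∎
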